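# The Right Time to Re-solve in Online Matching with Large Capacities

Claude

*Autonomous unpublished manuscript*

We study edge-weighted online bipartite matching with multi-unit demands and known i.i.d. arrivals, where no request uses more than a $1/k$ fraction of a resource. Sampling from one solution of the fluid linear program has worst-case competitive ratio $1-(1+o(1))/\sqrt{2\pi k}$. We ask what re-solving the program does to this ratio. For every fixed schedule, we show that the ratio against the offline optimum is $1-(\Lambda+o(1))/\sqrt{2\pi k}$ as $k\to\infty$, with $\Lambda$ in closed form. The algorithm carries a safeguard that can be omitted when there are at most $e^{\sqrt k}$ resources. A single re-solve is best placed at the fraction $(3-\sqrt5)/2$ of the horizon, where $\Lambda\approx0.786$. From 60% of the horizon onward, it is worse than none. The infimum over all schedules is $1/\sqrt2$, approached by re-solving only in the first half. Changing how strongly the program reacts to inventory lowers the infimum to $0.4737\ldots$, while no online algorithm achieves a coefficient below $0.40$.

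*Key words:* online bipartite matching, re-solving heuristic, competitive ratio, large capacity

## 1. Introduction

A platform holds resources with fixed capacities and receives requests drawn independently from a known distribution. It must reject each request or assign it at once to one resource. An assignment consumes some capacity and earns a reward that depends on the pair. Warehouses serving multi-item orders and advertisers spending daily budgets are two examples. A standard policy solves a linear program (LP) with expected demand and routes requests at random according to the solution. The *re-solving heuristic* repeats this computation at chosen times with the remaining capacities.

Wang, Yan and Bei (2022) proposed that re-solving improves the competitive ratio if it is done at the right time. They proved a guarantee of $1/(2D)$, where $D$ is the largest demand, and raised it by re-solving after a $1/D$ fraction of the horizon. They also gave one instance on which re-solving helps and one on which it hurts. As they point out, comparing two lower bounds does not show that the worst-case ratio has changed.

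This leaves a basic question. *What is the worst-case competitive ratio of a given re-solving schedule, and which schedule is best?*

### Our Contribution

We answer the question to first order in the regime where every demand is at most $1/k$ of the capacity it uses and $k$ is large. The graph, rewards, demands and arrival law are arbitrary and may change with $k$. A policy has *loss coefficient* $\Lambda$ if its worst-case ratio is $1-(\Lambda+o(1))/\sqrt{2\pi k}$.

1. We compute the loss coefficient of every fixed schedule exactly (Theorem 1). The heuristic is equipped with a safeguard, which is unnecessary when there are at most $e^{\sqrt k}$ resources.
2. We find the best time for one re-solve and the infimum over all schedules (Proposition 3 and Theorem 2).
3. We allow the LP to react to inventory with other gains and find the infimum over these too (Theorem 3). This more than halves the loss in $1-1/\sqrt{2\pi k}$, the best explicit large-capacity guarantee we know of, even for unit demands.
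4. We bound the coefficient of every online algorithm from below (Theorem 4).

| Policy | Loss coefficient |
|---|---|
| One re-solve at a time in $[0.6,1)$ | above $1$ |
| No re-solve | $1$ |
| One re-solve at time $0.3819\ldots$ | $0.7861\ldots$ |
| Many evenly spaced re-solves | tends to $\pi/4=0.7853\ldots$ |
| Many evenly spaced re-solves in the first half only | tends to $1/\sqrt2=0.7071\ldots$ |
| Many re-solves with tuned gains | tends to $0.4737\ldots$ |
| Any online algorithm | at least $0.40$ |

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 derives the formula and optimizes the schedule. Section 5 optimizes the gains, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

The bound $1-k^ke^{-k}/k!\approx1-1/\sqrt{2\pi k}$ recurs in stochastic allocation with large capacities. Alaei et al. (2012) and Devanur et al. (2012) obtained it for budgeted allocation. It cannot be improved against the fluid LP, so any improvement must use the randomness of the offline optimum. For non-identical arrivals with general sizes, Alaei et al. (2013) obtained $1-1/\sqrt k$. Jiang et al. (2021) obtained $0.319$ without any restriction on sizes.

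With one resource and unit demands, our problem is the i.i.d. $k$-unit prophet inequality. Brustle et al. (2024) and Molina et al. (2024) gave implicit guarantees through systems of differential equations and evaluated them for small $k$. Kong and Murthy (2026) obtained $1-O(\log k/k)$ when a distribution satisfying an extreme value condition is fixed and the horizon grows first. Their bound is not uniform over instances.

For unit demands, Dütting et al. (2026) determined the optimal unweighted ratio $1-e^{1-e}$. They also showed that, under Poisson arrivals, the expected offline optimum equals the expected value of the fluid LP with independent exponential capacities. Feldman and Molina (2026) used this identity to obtain $0.7004$ with edge weights, by re-solving with specially chosen capacities. Our comparison with the offline optimum is closest to these two papers, since it also trades random demand for random capacity. We prove an approximate version that allows multi-unit demands and adaptively chosen plans.

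Three tools come from elsewhere: the lattice argument of Topkis (1978), the Laplace mechanism of Dwork et al. (2006), and information relaxation (Brown et al. 2010).

### 2.1. Re-solving Heuristic

Cooper (2002) showed that re-solving can reduce revenue. Later work mostly fixes an instance and scales it up. In that setting suitable re-solving policies have $o(\sqrt k)$ or bounded regret (Reiman and Wang 2008, Jasin and Kumar 2012, Bumpensanti and Wang 2020, Vera and Banerjee 2021). These bounds depend on the instance, and the infrequent schedules among them concentrate near the end of the horizon. We take the worst instance for each $k$. The relative loss then remains of order $1/\sqrt k$, and the best schedules for the standard heuristic come early.

## 3. Model

There is a finite bipartite graph $(U,V,E)$ and a horizon of $T$ rounds. In each round one request arrives, with a type drawn independently from a known law on $V$. We use the following notation.

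- $\lambda_v>0$: the expected number of requests of type $v$.
- $c_u$: the capacity of resource $u$.
- $w_{uv}\ge0$ and $d_{uv}>0$: the reward and demand on edge $(u,v)$.

Wang et al. (2022) study the case $d_{uv}=d_v$. For an integer $k$, a *$k$-instance* has $d_{uv}\le c_u/k$ on every edge and $T\ge k$. The second condition only excludes cases where no capacity can run out.

**LP formulation.** Add a dummy resource $0$, adjacent to all types, that earns nothing and represents rejection. A *plan* is a vector $x\ge0$ with $\sum_{u\in U\cup\{0\}}x_{uv}=\lambda_v$ for all $v$. Write $w(x)=\sum w_{uv}x_{uv}$ and $\ell_u(x)=\sum_vd_{uv}x_{uv}$. For budgets $b\ge0$, define
$$F(b)=\max\{w(x):x\text{ is a plan and }\ell_u(x)\le b_u\text{ for all }u\in U\}.\tag{1}$$
Let $\mathrm{OPT}=F(c)$, and let $x^*$ attain it.

**Competitive ratio.** Let OFF be the expected offline optimum and ALG the expected reward of an algorithm. The expected offline matching is feasible in (1) with $b=c$, so $\mathrm{OFF}\le\mathrm{OPT}$. We write $\mathrm{CR}_k$ for the infimum of $\mathrm{ALG}/\mathrm{OFF}$ over $k$-instances with $\mathrm{OFF}>0$.

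Asymptotic notation refers to $k\to\infty$. It may depend on the schedule and gains defined next, but it is uniform over instances and resources.

## 4. Randomized Algorithms

### 4.1. RES(t, g) Algorithm

Fix times $0=t_0<t_1<\dots<t_K<t_{K+1}=1$. Put $\Delta_i=t_{i+1}-t_i$ and $\tau_i=1-t_i$. Phase $i$ consists of the rounds in $(t_iT,t_{i+1}T]$. We treat each $t_iT$ as an integer. Rounding moves $t_i$ by at most $1/k$, and our estimates are uniform under such changes.

Fix *gains* $g_i$ with $g_0=1$, with $0<g_i<1/\Delta_i$ for $i<K$, and with $g_K=1/\tau_K$. Let $\eta=k^{-1/8}$.

> **Algorithm 1: RES(t, g).** For each phase $i=0,\dots,K$:
>
> 1. Let $C^i_u$ be the remaining capacity of $u$, and let $S^i_u=C^i_u-\tau_ic_u$ be its surplus.
> 2. Set $b^i_u=(c_u+g_iS^i_u)^+$. *Safeguard:* if $S^i_u<-\eta c_u$, set $b^i_u=0$ instead.
> 3. Compute any optimal plan $x^i$ for $F(b^i)$.
> 4. Give each arriving request of type $v$ the label $u$ with probability $x^i_{uv}/\lambda_v$. Match it to $u$ if $u\ne0$ and it fits.

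The *standard gains* are $g_i=1/\tau_i$, for which $c_u+g_iS^i_u=C^i_u/\tau_i$. Apart from the safeguard, this is the heuristic of Wang et al. (2022) with sampling ratio one. The case $K=0$ is their SAMP(1).

Define
$$\beta_i=1-g_i\Delta_i,\qquad s_0=0,\qquad s_{i+1}^2=\beta_i^2s_i^2+\Delta_i,\qquad\sigma_i=g_is_i,\tag{2}$$
and
$$\Lambda(t,g)=\sqrt{\tau_K}+\sum_{i=1}^K\Delta_i(\sigma_i-1)^+.\tag{3}$$
For a fully used resource with unit demands and capacity $k$, the surplus and budget have standard deviations close to $s_i\sqrt k$ and $\sigma_i\sqrt k$ when $T\gg k$.

### 4.2. Performance Guarantee

We first show that a phase earns almost its LP value. Stock-outs matter only in the last phase.

**LEMMA 1.** *Given the past, the expected reward in phase $i<K$ is at least $(1-O(1/k))\Delta_iF(b^i)$. In phase $K$ it is at least*
$$\left(1-\frac{1+o(1)}{\sqrt{2\pi\tau_Kk}}\right)\tau_KF(b^K).$$

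Since $F$ is concave, fluctuating budgets lower its expected value. The offline optimum pays a similar price for fluctuating demand. The next result shows that this price covers budget fluctuations up to $\sigma_i=1$.

**PROPOSITION 1.** *For every phase $i$,*
$$\mathbb E F(b^i)\ge\mathrm{OFF}-\frac{(\sigma_i-1)^++o(1)}{\sqrt{2\pi k}}\,\mathrm{OPT}.$$

Multi-unit demands make this harder to prove. A new plan may change the mix of sizes at a resource, so the variance of its consumption depends on the history of the whole graph. We show that this adaptive noise can be exchanged, at negligible cost, for the noise of the fixed plan $x^*$.

### 4.3. Quality of the Re-solving Heuristic

One family of instances makes both estimates tight for all schedules and gains.

**INSTANCE 1.** *All demands equal one, $T=k^3$, and $h=\lceil k^{3/2}/\sqrt{2\pi}\rceil$.*

- *There are resources $u_1,\dots,u_k$ of capacity $k$ and a hub of capacity $h$.*
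- *For each $r$, a private type with $\lambda=k$ and reward $1$ is adjacent to $u_r$ and the hub.*
- *A flexible type with $\lambda=h$ and reward $1$ is adjacent to every $u_r$.*
- *All other requests are fillers, which have reward $1/k$ and are adjacent to every resource.*

**PROPOSITION 2.** *On Instance 1, $\mathrm{OFF}\ge k^2+h-o(h)$, while RES(t, g) earns at most $k^2+h-\Lambda(t,g)h+o(h)$ in expectation.*

**THEOREM 1.** *For every fixed schedule and gains as in Section 4.1, and every rule for choosing optimal plans, RES(t, g) satisfies*
$$\mathrm{CR}_k=1-\frac{\Lambda(t,g)+o(1)}{\sqrt{2\pi k}}.$$
*The same holds without the safeguard if the infimum is restricted to instances with $|U|\le e^{\sqrt k}$.*

### 4.4. Re-solving Times

In this subsection the gains are standard, so (2) becomes
$$\sigma_{i+1}^2=\sigma_i^2+\Delta_i/\tau_{i+1}^2.\tag{4}$$

**4.4.1. A single re-solve should come early.** A later re-solve leaves less time for stock-outs, but it squeezes a larger correction into a shorter period.

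**PROPOSITION 3.** *One re-solve at time $t$ has $\Lambda=\sqrt{1-t}+(\sqrt t+t-1)^+$. The unique minimum is $\sqrt{(\sqrt5-1)/2}$, attained at $t=(3-\sqrt5)/2$. For $0.6\le t<1$, we have $\Lambda>1$.*

**4.4.2. Further re-solves belong in the first half.** Under frequent re-solving, $\sigma_i^2$ is close to $t_i/(1-t_i)$. It reaches the free level of one at mid-horizon.

**THEOREM 2.** *With standard gains, every schedule has $\Lambda\ge1/\sqrt2$. As $K\to\infty$, the schedule $t_i=i/(2K)$, $i\le K$, has $\Lambda\to1/\sqrt2$. The schedule $t_i=i/(K+1)$ has $\Lambda\to\pi/4$.*

In particular, one well-timed re-solve has almost the same worst case as a long sequence of evenly spaced ones.

## 5. With Tuned Gains

Standard gains use too little of the free fluctuation early and too much late. Formula (3) suggests keeping $\sigma_i=1$, that is, choosing $g_i=1/s_i$. Let $s^*=0.4737\ldots$ be the root in $(0,1/2)$ of
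$$1-2s=e^{-2-2s}.$$

**THEOREM 3.** *The infimum of $\Lambda(t,g)$ over all schedules and gains of Section 4.1 is $s^*$. It is approached as $K\to\infty$ by $t_i=i/(K+1)$ and $g_i=1/s_i$ for $1\le i<K$.*

Thus one fixed schedule and sequence of gains guarantees $1-0.474/\sqrt{2\pi k}$ on every $k$-instance, once $k$ is large enough.

### 5.1. A Limit for All Online Algorithms

No other policy can improve this coefficient by much.

**THEOREM 4 (Upper Bound).** *For every sufficiently large $k$, there is a $k$-instance with unit rewards and unit demands on which every online algorithm has $\mathrm{ALG}/\mathrm{OFF}\le1-0.40/\sqrt{2\pi k}$.*

## 6. Conclusions

For large capacities, re-solving at the right time does improve the worst-case competitive ratio, and re-solving at the wrong time lowers it. Formula (3) accounts for both effects. It charges for stock-outs after the last re-solve and for budget fluctuations beyond those that the offline optimum already pays for.

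Our results are asymptotic in $k$ with the schedule held fixed. They do not identify the best schedule for small capacities. The optimal coefficient among all online algorithms also remains open, between $0.40$ and $s^*$.

## Appendix. Proofs

### A. Auxiliary Results

We use the following consequence of the Wasserstein central limit bound (Chen et al. 2011, Chapter 3).

**(N)** *A sum $W$ of independent centered variables, each bounded in absolute value by $d$, can be coupled with a centered normal $G$ of the same variance so that $\mathbb E|W-G|\le3d$. In particular, $|\mathbb EW^+-\sqrt{\operatorname{Var}(W)/2\pi}|\le3d$.*

By taking limits, (N) also holds for centered compound Poisson variables with jumps bounded by $d$.

**LEMMA 2.** *For each instance and $\varepsilon\in(0,1)$, there are $\rho_u,r_u\ge0$ with $\sum_u\rho_uc_u\le\mathrm{OPT}/(1-\varepsilon)$ and $\sum_ur_u\le\mathrm{OPT}$ such that, for all $b,b'\ge0$,*
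$$F(b)\ge F(b')-\sum_u\rho_u(b'_u-b_u)^+-\sum_ur_u\mathbf 1\{b_u<(1-\varepsilon)c_u\}.$$

*Proof.* By duality, $F(b)=\min_{q\ge0}H(b,q)$, where
$$H(b,q)=b\cdot q+\sum_v\lambda_v\max_{u:(u,v)\in E}(w_{uv}-d_{uv}q_u)^+.$$
With coordinatewise maxima and minima,
$$H(b\vee a,q\wedge q')+H(b\wedge a,q\vee q')\le H(b,q)+H(a,q').\tag{5}$$
For the linear terms this is the rearrangement inequality. For each type, its term at $q\wedge q'$ is the larger of its terms at $q$ and $q'$, and its term at $q\vee q'$ is at most the smaller.

Take $a=(1-\varepsilon)c$. Let $\rho$ minimize $H(a,\cdot)$, and let $r_u$ be the reward at $u$ in an optimal plan for $a$. Both $a\cdot\rho$ and $\sum r_u$ are at most $F(a)\le\mathrm{OPT}$. Inequality (5) gives
$$F(b\vee a)-F(b)\le F(a)-F(b\wedge a)\le\sum_ur_u\mathbf 1\{b_u<a_u\}.$$

Now let $q$ minimize $H(b\vee a,\cdot)$. Applying (5) to $(b\vee a,q)$ and $(a,\rho)$ shows that $q\wedge\rho$ is also a minimizer. Therefore
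$$F(b')\le H(b',q\wedge\rho)\le F(b\vee a)+\rho\cdot(b'-b)^+.$$
Adding the last two displays proves the lemma. □

Put $\delta=\exp(4k^{-1/4})-1$, which tends to zero.

**LEMMA 3.** *Let $N_\alpha$ count the occurrences of $\alpha$ among finitely many i.i.d. draws from a finite set. Attach to each $\alpha$ a vector $f(\alpha)$ with $\|f(\alpha)\|_1\le2/k$. After adding independent randomness, there is a $\sigma$-field $\mathcal G$ for which $\hat N=\mathbb E[N\mid\mathcal G]$ satisfies*
$$|\hat N_\alpha-\mathbb EN_\alpha|\le\delta\,\mathbb EN_\alpha,\qquad\mathbb E\Big|\sum_\alpha f_l(\alpha)(\hat N_\alpha-N_\alpha)\Big|\le2k^{-3/4}$$
*for every $\alpha$ and every coordinate $l$.*

*Proof.* Let $L=\sum_\alpha N_\alpha f(\alpha)$. Obtain $\tilde L$ by adding independent Laplace noise of scale $k^{-3/4}$ to each coordinate, and let $\mathcal G=\sigma(\tilde L)$.

Changing one draw moves $L$ by at most $4/k$ in $\ell_1$. It therefore changes the conditional density of $\tilde L$ by a factor of at most $1+\delta$. By Bayes' rule, the posterior probability that a given draw equals $\alpha$ is within this factor of its prior. Summing over draws proves the first claim.

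For the second, write $\mathbb E[L\mid\mathcal G]-L=\mathbb E[L-\tilde L\mid\mathcal G]+(\tilde L-L)$. In each coordinate, both terms have expected absolute value at most $k^{-3/4}$. □

For random vectors indexed by $U$, write $A\approx B$ if $\max_u\mathbb E|A_u-B_u|/c_u=o(k^{-1/2})$. Write $A\lesssim B$ if the same holds with $(A_u-B_u)^+$ in place of $|A_u-B_u|$.

**LEMMA 4.** *Label all requests according to $x^*$. Let $\zeta^j_u$ be the demand labelled $u$ in phase $j$, minus its mean, and let $\zeta=\sum_{j=0}^K\zeta^j$. Fix numbers $a_j\ge0$ and put $\sigma^2=\sum_ja_j^2\Delta_j$. There is a coupling with a copy $\zeta'$ of $\zeta$ such that $\sum_ja_j\zeta^j\approx\sigma\zeta'$. Moreover, $\mathbb E\zeta_u^+\le(1+o(1))c_u/\sqrt{2\pi k}$.*

*Proof.* Let $\nu_u=\sum_vd_{uv}^2x^*_{uv}\le c_u^2/k$. Since $\operatorname{Var}\zeta_u\le\nu_u$, the last claim follows from (N).

If the coupling claim fails, there are $\epsilon_0>0$ and a sequence of instances with $k\to\infty$ on which every coupling has error at least $\epsilon_0k^{-1/2}$. After passing to a subsequence, one of two cases holds.

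*Case 1: $T/k\to\infty$.* In both vectors, replace the length of each phase by an independent Poisson variable with the same mean. The mean demand labelled $u$ in one round is at most $c_u/T$. Hence coordinate $u$ changes by $O(c_u/\sqrt T)$ in expected absolute value.

The coordinates of each vector are now independent. In both vectors, coordinate $u$ is centered compound Poisson with variance $\sigma^2\nu_u$ and jumps $O(c_u/k)$. Using (N), couple both to the same normal, independently for each $u$. The error is $O(T^{-1/2}+k^{-1})$, a contradiction.

*Case 2: $T\le Mk$ for a constant $M$.* Fix $\gamma>0$. If label $u$ has probability at most $\gamma$, coordinate $u$ of either vector has standard deviation $O(\sqrt{M\gamma})\,c_u/\sqrt k$.

At most $1/\gamma$ coordinates remain. Scale each by $\sqrt k/c_u$. The two resulting vectors have the same bounded covariance matrix, and both are sums of independent terms of size $O(k^{-1/2})$. Along a further subsequence they converge to the same normal law. Their second moments are bounded, so they also converge in Wasserstein distance. Choosing $\gamma$ small gives a contradiction. □

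### B. Proofs of Section 4

Throughout, $k$ is large and $\varepsilon=\eta\max_ig_i=o(1)$. In particular, $b^i_u=c_u+g_iS^i_u>0$ unless the safeguard acts.

**Proof of Lemma 1.** Fix $u$ with $b^i_u>0$. Put $C=C^i_u\ge(\tau_i-\eta)c_u$, $d=c_u/k$ and $m=\Delta_iT$. Let $R_j$ be the total demand labelled $u$ in the first $j$ rounds of the phase.

A request labelled $u$ in round $j$ fits if $R_{j-1}\le C-d$. This event is independent of round $j$. It thus suffices to bound
$$\phi=\frac1m\sum_{j=1}^m\mathbb P(R_{j-1}>C-d).$$
We have
$$\mathbb ER_m\le\Delta_ib^i_u=C-\tau_{i+1}c_u-\beta_iS^i_u\le C,\qquad\operatorname{Var}R_m\le d\,\mathbb ER_m\le c_u^2/k.\tag{6}$$
For $i<K$, the mean is at most $C-(\tau_{i+1}-\eta)c_u$. Chebyshev's inequality gives $\phi=O(1/k)$.

Let $i=K$. If $md\le C$, then $\phi=0$. Otherwise, enlarge the increments of $R$, keeping them i.i.d. in $[0,d]$, until their mean is $C/m$. This can only increase $\phi$. By (N),
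$$C\phi=\mathbb E\sum_j(R_j-R_{j-1})\mathbf 1\{R_{j-1}>C-d\}\le\mathbb E(R_m-C+d)^+\le\sqrt{dC/2\pi}+4d.$$
Divide by $C$ and use $d/C\le1/((\tau_K-\eta)k)$. □

**Proof of Proposition 1.** The case $i=0$ follows from $\mathrm{OPT}\ge\mathrm{OFF}$. For $i\ge1$, we construct a random plan that is almost as valuable as OFF and almost fits in $b^i$.

*Step 1: Linearize the budgets.* Let $\xi^j_u$ be the demand that the algorithm labels $u$ in phase $j$, minus its conditional mean $\Delta_j\ell_u(x^j)$. By (6), $\mathbb E(\xi^j_u)^2\le c_u^2/k$. Define $Z^0=0$ and $Z^{j+1}=\beta_jZ^j-\xi^j$. Then
$$g_iZ^i=-\sum_{j<i}a_j\xi^j,\qquad a_j=g_i\prod_{j<l<i}\beta_l,\qquad\sum_{j<i}a_j^2\Delta_j=\sigma_i^2.\tag{7}$$

Let $\mathcal A_u$ be the event that $|Z^j_u|\le\eta c_u$ for all $j\le K$. Chebyshev's inequality gives $\mathbb P(\mathcal A_u^c)=O(k^{-3/4})$.

On $\mathcal A_u$, if $S^j_u\ge Z^j_u$, then the safeguard does not act on $u$ in phase $j$, and
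$$S^{j+1}_u\ge S^j_u+\Delta_jc_u-\Delta_jb^j_u-\xi^j_u=\beta_jS^j_u-\xi^j_u.$$
Put $e^j=S^j-Z^j$, so that $e^0=0$. By induction, on $\mathcal A_u$,
$$e^{j+1}_u\ge\beta_je^j_u\ge0,\qquad b^j_u=c_u+g_jZ^j_u+g_je^j_u\ge(1-\varepsilon)c_u.\tag{8}$$
In particular, $\mathbb E(c_u-b^j_u)^+=O(c_u/\sqrt k)$. Lemma 2 with $b'=c$ yields the preliminary bound
$$\mathbb EF(b^j)\ge(1-O(k^{-1/2}))\,\mathrm{OPT}.\tag{9}$$

*Step 2: Exchange the noise.* Give every request a second label according to $x^*$, using fresh randomness. These labels define the vectors $\zeta^j$ of Lemma 4.

For $j<i$, condition on the history that determines $x^j$. Apply Lemma 3 to the triples (type, first label, second label) of phase $j$. Here $f$ has two blocks indexed by $U$, and each block records $d_{uv}/c_u$ at the corresponding label. Let $\hat X^j$ and $\hat X^{*j}$ be the smoothed counts of (label, type) pairs for the first and second labels. Set
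$$P^j=(\hat X^{*j}-\Delta_jx^*)-(\hat X^j-\Delta_jx^j).$$
Both smoothed arrays have the same total for each type. Together with Lemma 3, this gives
$$\sum_{u\in U\cup\{0\}}P^j_{uv}=0,\qquad P^j\ge-\delta(x^*+x^j),\qquad\mathbb EP^j=0,\qquad\ell(P^j)\approx\zeta^j-\xi^j.\tag{10}$$

*Step 3: Use an offline matching.* Take an auxiliary sequence of $T$ requests labelled according to $x^*$. Let $X$ count its (label, type) pairs, and put $\zeta'=\ell(X)-\ell(x^*)$. Let $Y$ count the pairs in its optimal offline matching, with unmatched requests assigned to $0$.

Apply Lemma 3 to this sequence, again recording $d_{uv}/c_u$ at the label. Put $Q=\mathbb E[Y-X\mid\mathcal G]$. Since $Y\ge0$ and $\ell(Y)\le c$,
$$\begin{gathered}\sum_{u\in U\cup\{0\}}Q_{uv}=0,\qquad Q\ge-(1+\delta)x^*,\\ \mathbb Ew(Q)=\mathrm{OFF}-\mathrm{OPT},\qquad\ell(Q)\lesssim c-\ell(x^*)-\zeta'.\end{gathered}\tag{11}$$
By Lemma 4 and (7), we may couple this construction with the run of the algorithm so that $\sum_{j<i}a_j\zeta^j\approx\sigma_i\zeta'$. Neither marginal law changes.

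*Step 4: Build the plan.* Let $a=\sum_{j<i}a_j$, and define
$$\theta=\min\Big\{\sigma_i,\frac{1-2\delta a}{1+\delta}\Big\},\qquad y=x^*+\sum_{j<i}a_j\big[\delta(x^j-x^*)+P^j\big]+\theta Q.$$
Then $0\le\theta\le1$ and $0\le\sigma_i-\theta=(\sigma_i-1)^++o(1)$.

By (10) and (11), $y$ has total $\lambda_v$ for each type, and $y\ge(1-2\delta a-\theta(1+\delta))x^*\ge0$. So $y$ is a plan. Using also (9),
$$\mathbb Ew(y)=\mathrm{OPT}+\delta\sum_{j<i}a_j\big(\mathbb EF(b^j)-\mathrm{OPT}\big)+\theta(\mathrm{OFF}-\mathrm{OPT})\ge\mathrm{OFF}-o(k^{-1/2})\mathrm{OPT}.\tag{12}$$

Next substitute (10) and (11) into $\ell(y)$. The coefficient of $\ell(x^*)$ is $1-\delta a-\theta\ge0$. Using $\ell(x^*)\le c$, $\ell(x^j)\le b^j$, (7) and the coupling, we obtain
$$\ell(y)-b^i\lesssim\Gamma+(\sigma_i-\theta)\zeta',\qquad\Gamma=c+g_iZ^i-b^i+\delta\sum_{j<i}a_j(b^j-c).$$

We claim that $\Gamma\lesssim0$. On $\mathcal A_u$, (8) gives
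$$\Gamma_u=-g_ie^i_u+\delta\sum_{j<i}a_jg_j(Z^j_u+e^j_u).$$
Since $\beta_j>0$ for $j<K$, (8) also gives $e^j_u\le O(1)e^i_u$ for $j<i$. For large $k$ the terms in $e$ therefore have a nonpositive sum. The terms in $Z$ have expected absolute value $O(\delta c_u/\sqrt k)$.

Off $\mathcal A_u$, we have $\Gamma_u\le O(c_u)+g_i|Z^i_u|$, because all budgets lie between $0$ and $O(c_u)$. By Cauchy–Schwarz, this event contributes $O(k^{-3/4}c_u)$. The claim follows.

Lemma 4 now gives
$$\mathbb E(\ell_u(y)-b^i_u)^+\le\big((\sigma_i-1)^++o(1)\big)\frac{c_u}{\sqrt{2\pi k}}.$$
Apply Lemma 2 with $b=b^i$ and $b'=\ell(y)$, noting that $F(b')\ge w(y)$. By (8), its last term has expectation $O(k^{-3/4})\mathrm{OPT}$. Combining this with (12) completes the proof. □

**Proof of Proposition 2.** Let $N_r$ count the $r$th private type and let $N$ count the flexible type. Put $A=\sum_r(N_r-k)^+$ and $B=\sum_r(k-N_r)^+$.

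By (N), both $A$ and $B$ have mean $(1+o(1))h$. Resampling one round changes either sum by at most one, and only if the old or new request is private. The Efron–Stein inequality thus bounds both variances by $O(k^2)=o(h^2)$. Also, $N$ has mean $h$ and variance at most $h$.

Offline, match private requests to their own resources, send the overflow to the hub, and fill vacancies with flexible requests. This gives
$$\mathrm{OFF}\ge\mathbb E\big[k^2-B+\min(A,h)+\min(B,N)\big]=k^2+h-o(h).$$

Now consider the algorithm. The budgets total $O(k^2)$, so the fillers force every optimal plan to exhaust every budget. Given the past, the number of requests labelled $u$ in phase $i$ is binomial with $\Delta_iT$ trials and mean $\Delta_ib^i_u$.

By the preceding proofs, with probability $1-o(1)$ a given resource neither triggers the safeguard nor runs out before the last phase. In that event $S^i_u=Z^i_u$ for all $i\le K$. Hence $b^i_u/c_u\to1$ in probability and in mean. The central limit theorem, applied phase by phase, gives $(b^i_{u_r}-k)/\sqrt k\Rightarrow N(0,\sigma_i^2)$.

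Let $M_i$ be the amount of reward-one flow in $x^i$. Then
$$M_i\le k^2+h,\qquad M_i\le\sum_r\min(b^i_{u_r},k)+h+b^i_{\rm hub}.$$
By Fatou's lemma, the second bound has expectation at most $k^2+(2-\sigma_i)h+o(h)$. Consequently,
$$\mathbb EM_i\le k^2+h-(\sigma_i-1)^+h+o(h).\tag{13}$$

Call $u_r$ *typical* if $|S^K_{u_r}|\le\eta k$. In the last phase, the mean number of requests labelled with a typical resource equals its remaining capacity. By (N), the expected fraction that does not fit is at least some $\phi=(1-o(1))/\sqrt{2\pi\tau_Kk}$. This fraction is the same for all types, because fitting depends only on earlier rounds.

The hub and the atypical resources carry expected flow $o(k^2)$. Reward-one requests therefore earn at most $\tau_K(1-\phi)\mathbb EM_K+o(h)$ in the last phase. They earn at most $\Delta_i\mathbb EM_i$ in each earlier phase, and fillers earn $O(k)=o(h)$ in total. Sum these bounds, using (13) and $\tau_K\phi k^2=(\sqrt{\tau_K}+o(1))h$. □

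**Proof of Theorem 1.** Lemma 1 with $K=0$ shows that $\mathrm{OFF}\ge(1-o(1))\mathrm{OPT}$. Summing Lemma 1 over the phases and applying Proposition 1 gives the lower bound on $\mathrm{CR}_k$. Proposition 2 gives the upper bound, since $h/(k^2+h)=(1+o(1))/\sqrt{2\pi k}$.

For the last assertion, Bernstein's inequality and (6) give $\mathbb P(\mathcal A_u^c)\le\exp(-\Omega(k^{3/4}))$. If $|U|\le e^{\sqrt k}$, the safeguard thus acts with probability $o(k^{-1/2})$. The runs with and without it agree until it first acts. From then on, each has conditional expected reward at most OPT. Their expected rewards differ by $o(k^{-1/2})\mathrm{OPT}$. Finally, Instance 1 satisfies the restriction on $|U|$. □

**Proof of Proposition 3.** Equation (4) gives $\sigma_1=\sqrt t/(1-t)$, and the formula follows. Let $t^*=(3-\sqrt5)/2$, the solution of $\sqrt t=1-t$.

On $(0,t^*]$ the function is strictly decreasing. On $[t^*,1]$ it is strictly concave, with endpoint values $\sqrt{1-t^*}<1$ and $1$. This identifies the minimum. Its value at $0.6$ exceeds $1.007$, so concavity gives the last claim. □

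**Proof of Theorem 2.** Define
$$W_i=\sqrt{\tau_K}+\sum_{l=i}^K\Delta_l\sigma_l,\qquad J(\tau,s)=\big(s^2+\tau+2\min\{s\sqrt\tau,\tau\}\big)^{1/2}.$$
We first show by backward induction that $W_i\ge J(\tau_i,s_i)$. This holds for $W_K=s_K+\sqrt{\tau_K}$.

For the inductive step, divide times by $\tau_i$ and divide the $s_l$ and $W_l$ by $\sqrt{\tau_i}$. We may then assume $\tau_i=1$. Write $s=s_i$ and $\beta=\beta_i=\tau_{i+1}$. We have $W_i=(1-\beta)s+W_{i+1}$ and
$$s_{i+1}^2=\beta^2s^2+1-\beta\ge\beta\min(s,1)^2.$$
The inductive hypothesis gives
$$W_i\ge(1-\beta)s+\sqrt{\beta^2s^2+1+2\beta\min(s,1)}.$$
If $s\le1$, the right side is $s+1=J(1,s)$. If $s>1$, then $s\sqrt{\beta^2s^2+1+2\beta}\ge1+\beta s^2$. Squaring the bound on $W_i$ then gives $W_i^2\ge s^2+3=J(1,s)^2$. This completes the induction.

By (4), $\sigma_i$ is increasing. Also $\sigma_i^2\ge1/\tau_i-1$, since $\Delta_i/\tau_{i+1}^2\ge1/\tau_{i+1}-1/\tau_i$. Let $j\le K$ be the last index with $\sigma_j\le1$. Then $\tau_j\ge1/2$.

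If $j=K$, then $\Lambda=\sqrt{\tau_K}\ge1/\sqrt2$. Otherwise, put $\tau=\tau_{j+1}$ and $s=s_{j+1}>\tau$. Then $\Lambda=W_{j+1}-\tau\ge J(\tau,s)-\tau$, and there are two cases.

- If $\tau\ge1/2$, then $J(\tau,s)\ge J(\tau,\tau)=\tau+\sqrt\tau\ge\tau+1/\sqrt2$.
- If $\tau<1/2$, then
$$s^2\ge\tau^2(1/\tau_j-1)+\tau_j-\tau\ge\tau^2+\tfrac12-\tau\ge\tau/2.$$
The middle inequality holds because $\tau^2/x+x$ increases for $x\ge\tau$. Hence $J(\tau,s)^2\ge\tau^2+\frac12+\sqrt2\,\tau=(\tau+1/\sqrt2)^2$.

This proves $\Lambda\ge1/\sqrt2$.

For $t_i=i/(2K)$, equation (4) gives $\sigma_K^2\to\int_0^{1/2}(1-t)^{-2}dt=1$. Thus $\Lambda\to1/\sqrt2$.

For $t_i=i/(K+1)$, the value of $\sigma_i^2$ in the phase containing $t$ tends to $t/(1-t)$ and is at most $2/(1-t)$. By dominated convergence,
$$\Lambda\to\int_{1/2}^1\Big(\sqrt{\tfrac t{1-t}}-1\Big)dt=\frac\pi4.\qquad\square$$

### C. Proofs of Section 5

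**Proof of Theorem 3.** Define $z(t)\in[0,1/2)$ by $t=-z-\frac12\ln(1-2z)$. Then $z$ is increasing, $z(0)=0$, $z(1)=s^*$, and $(z^2)'=1-2z$. Let
$$\Phi_\Delta(s)=\sqrt{((s-\Delta)^+)^2+\Delta}.$$
This function is nondecreasing and 1-Lipschitz. Since $z$ is increasing,
$$z(t+\Delta)^2\le z(t)^2+\Delta-2\Delta z(t)\le\Phi_\Delta(z(t))^2.$$

For any gains, $\beta_is_i=s_i-\Delta_i\sigma_i\ge0$. Therefore $s_{i+1}\ge\Phi_{\Delta_i}(s_i)-\Delta_i(\sigma_i-1)^+$. Induction yields
$$s_i+\sum_{j<i}\Delta_j(\sigma_j-1)^+\ge z(t_i).$$
At $i=K+1$ the left side is $\Lambda$, because $\beta_K=0$. Thus $\Lambda\ge s^*$.

Now take $\Delta=1/(K+1)$ and the stated gains. They are admissible because $s_i\ge\sqrt\Delta>\Delta$ for $i\ge1$. For $i<K$ we have $s_{i+1}=\Phi_\Delta(s_i)$. The map $q\mapsto\Phi_\Delta(\sqrt q)^2$ is also nondecreasing and 1-Lipschitz, and
$$\Phi_\Delta(z(t))^2\le z(t+\Delta)^2+\Delta^2+2\Delta\big(z(t+\Delta)-z(t)\big).$$
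Summing these errors gives $s_K^2\le(s^*)^2+2\Delta$. Hence
$$\Lambda\le\sqrt\Delta+s_K\le\sqrt\Delta+\sqrt{(s^*)^2+2\Delta},$$
which tends to $s^*$. □

**Proof of Theorem 4.** Take $n$ resources of capacity $k$, with $T=k^2$ and $a=1.6$. Each resource has a private type, adjacent to it alone, with $\lambda=k-a\sqrt k$. Each pair of resources has a type adjacent to both, with $\lambda=2a\sqrt k/(n-1)$. These expected counts sum to $nk$. All other requests have no neighbors. We let $k\to\infty$ for a large fixed $n$. Let $N_u$ count the private requests of $u$.

*Offline.* By Hall's theorem, the number of requests that have a neighbor but remain unmatched is
$$\max_{A\subseteq U}\big(\#\{\text{requests with nonempty neighborhood inside }A\}-k|A|\big).$$
Divide by $\sqrt k$. The central limit theorem and bounded second moments show that the expectation tends to
$$\mathbb E\max_A\Big[\sum_{u\in A}(G_u-a)+a\frac{|A|(|A|-1)}{n-1}\Big],$$
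where the $G_u$ are independent standard normals. For $|A|=pn$ and any $z$, the bracket is at most $\sum_u(G_u-z)^++n(zp-ap(1-p))$.

Put $L(z)=\mathbb E(G_1-z)^+$ and choose $z$ as follows.

| $p$ | $[0,.09]$ | $[.09,.16]$ | $[.16,.34]$ | $[.34,.5]$ |
|---|---|---|---|---|
| $z$ | $1.5$ | $1.2$ | $0.8$ | $0.2$ |
| Upper bound on $L(z)$ | $.0294$ | $.0562$ | $.1203$ | $.3069$ |

The function $L(z)+zp-ap(1-p)$ is convex in $p$. Checking the endpoints bounds it by $0.0334$ on each interval. It is invariant under $(z,p)\mapsto(-z,1-p)$, which covers $p>1/2$. Only eight values of $z$ are used, and each sum $\sum_u(G_u-z)^+$ has standard deviation at most $\sqrt n$. Hence
$$\limsup_{k\to\infty}\frac{nk-\mathrm{OFF}}{n\sqrt k}\le0.0334+O(n^{-1/2}).\tag{14}$$

*Online.* Let $I_{uj}$ indicate that request $j$ is private to $u$. Define
$$\psi_u=\mathbf 1\Big\{\sum_j\tfrac jT(I_{uj}-\mathbb EI_{uj})>0\Big\},\qquad\psi_{uj}=\mathbb E[\psi_u\mid\text{first }j\text{ requests}].$$
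Let $M_{uj}$ indicate that the algorithm matches request $j$ to $u$. Since the algorithm is online, $\mathbb E[M_{uj}\psi_u]=\mathbb E[M_{uj}\psi_{uj}]$. The capacity constraints then give
$$\mathrm{ALG}\le k\sum_u\mathbb E\psi_u+\sum_{u,j}\mathbb E[M_{uj}(1-\psi_{uj})].$$
Each request is matched at most once. Maximizing over its neighbors yields
$$nk-\mathrm{ALG}\ge\sum_u\mathbb E[\psi_u(N_u-k)]+\sum_j\sum_{\{u,u'\}}\mathbb E\big[\mathbf 1\{j\text{ has type }\{u,u'\}\}\min(\psi_{uj},\psi_{u'j})\big].\tag{15}$$

The centered private arrival processes, divided by $\sqrt k$, converge to independent Brownian motions $B_u$. Put $X_u(t)=\int_0^tr\,dB_u(r)$. The correlation of $X_u(1)$ with $B_u(1)$ is $\sqrt3/2$. Each term of the first sum in (15), divided by $\sqrt k$, therefore tends to $\sqrt3/(2\sqrt{2\pi})-a/2$.

For $j/T\to t\in(0,1)$, apply the central limit theorem separately to the past and the future. The $\psi_{uj}$ converge jointly in law to $\Psi_u=\mathbb P(X_u(1)>0\mid X_u(t))$. Conditioning on the type of request $j$ does not change this limit. Since $\Psi_u$ is increasing in $X_u(t)$,
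$$\mathbb E\min(\Psi_u,\Psi_{u'})=\frac12-\mathbb E\big[\mathbf 1\{X_u(1)>0\}\operatorname{sign}(X_u(t)-X_{u'}(t))\big]=\frac12-\frac1\pi\arcsin\frac{t^{3/2}}{\sqrt2}.$$
The last equality is the normal orthant formula with correlation $t^{3/2}/\sqrt2$.

On $[0,1/\sqrt2]$ we have $\arcsin x\le x+0.222x^3$. Bounded convergence in (15) thus gives, uniformly over online algorithms,
$$\liminf_{k\to\infty}\frac{nk-\mathrm{ALG}}{n\sqrt k}\ge\frac{\sqrt3}{2\sqrt{2\pi}}-\frac{1.6}\pi\int_0^1\arcsin\frac{t^{3/2}}{\sqrt2}\,dt\ge0.34549-\frac{1.6}{\pi}(0.2972)>0.1941.$$

Finally, $0.1941-0.0334=0.1607>0.40/\sqrt{2\pi}$. Fix $n$ large enough that the last term of (14) is smaller than this margin. Since $\mathrm{OFF}\le nk$, the theorem follows. □
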